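# Tight Space Bounds for Metric k–Median on Streams with Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the memory needed to solve k–Median in one pass when points of an arbitrary finite metric space are both inserted and deleted. Suppose that the size and aspect ratio of the metric are polynomial in the number $n$ of input points. Our main result is a $(1+\epsilon)$-approximation that succeeds with high probability in the space of $O(k\log^2 n)$ points. In the same space, Charikar, O'Callaghan and Panigrahy obtained a constant factor for streams without deletions. We then give a $(2+\epsilon)$-approximation that succeeds with constant probability in the space of $O(k\log n)$ points. Both bounds are optimal: every constant ratio requires the space of $\Omega(k\log n)$ points, and every ratio below 2 requires that of $\Omega(k\log^2 n)$ points.

**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Nonnumerical Algorithms and Problems

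**General Terms:** Algorithms, Theory

**Keywords:** Clustering, k-median, dynamic streams, space lower bounds

## 1. INTRODUCTION

Large data sets lose records as well as gain them. The dynamic streaming model describes this situation. An algorithm reads a sequence of insertions and deletions once, with little memory, and must then answer a question about the items that remain.

We consider the k–Median problem in this model. The task is to choose $k$ points of a metric space, called medians, so that the total distance from the input points to their nearest medians is small.

For streams without deletions, Guha *et al.* [14] obtained a $2^{O(1/\epsilon)}$-approximation in space $n^\epsilon$. Charikar, O'Callaghan and Panigrahy [8, Theorem 1] obtained a constant factor, with probability $1-1/poly(n)$, in the space of $O(k\log^2 n)$ points. Braverman *et al.* [6] reduced the space to $O(k\log n)$ points. Braverman, Lang, Levin and Rudoy [5] maintained $O(\epsilon^{-3}k\log n)$ centers whose cost is at most $2+\epsilon$ times the optimum. Coresets of $O(\epsilon^{-2}k\log k\log n)$ points can be maintained as well [3].

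These algorithms decide what to keep by comparing each new point with the points already kept. Deletions can remove all of those points. In general metrics the effect can be severe. The diameter is easy to approximate under insertions, but Khanna *et al.* [20] showed that any constant factor requires polynomial space once deletions are allowed. This leads to our question: *Does the guarantee of [8] survive deletions in every metric, and exactly how much space does it then require?*

**Our Results:** We use the model of [20]. The metric has $N$ points and aspect ratio $\Delta$. A point is written with $\log N$ bits, and an oracle returns the distance between any two points. For fixed $\epsilon$ we prove the following.

- A $(1+\epsilon)$-approximation can be found with probability $1-1/poly(N)$ in the space of $O(k\log N\log(n\Delta))$ points (Theorem 1).
- A $(2+\epsilon)$-approximation can be found with constant probability in the space of $O(k\log(n\Delta))$ points (Theorem 2).
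- For $(k\log N)^2\le n\le\sqrt N$, every constant ratio requires the space of $\Omega(k\log n)$ points. Every ratio below 2 requires that of $\Omega(k\log N\log n)$ points. The hard metrics have $\Delta=O(k)$ (Theorem 3).

When $N$ and $\Delta$ are polynomial in $n$, Theorem 1 keeps the space and success probability of [8], allows deletions, and lowers the ratio to $1+\epsilon$. Theorem 2 attains, with deletions and only $k$ medians, the $O(k\log n)$ space of [5, 6]. Theorem 3 shows that both space bounds are tight up to constant factors, so the complexity jumps at ratio 2.

The model asks more of the oracle than [5, 6, 8] do. Those algorithms need distances only between stream points and return stream points. Ours query the whole metric and may place medians anywhere in it. Our bounds concern space: an update takes time polynomial in $N$ and $\log\Delta$, and producing the medians takes time $N^{O(k)}poly(\log\Delta)$. We do not settle the dependence on $\epsilon$, or the ratio exactly 2.

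The algorithm counts sampled points in the cells of a random hierarchy, with one table of counts for each guess of the optimal cost. The relevant table can have about $k\log N$ nonzero entries, so sparse recovery would spend $k\log^2N$ bits on it. We show that $O(k\log N)$ bits suffice, for two reasons. First, a point separated from its median usually falls in a cell that has a short name *relative to that median*. Second, the large counts, which belong to cells containing medians, can be deduced from the table for the next larger guess, with fewer than $2k$ exceptions. We therefore keep a short fingerprint of each table and recover the tables in order.

**Related Work:** Indyk [17] and Frahling and Sohler [12] studied k–Median with deletions on Euclidean grids. Braverman *et al.* [4] made the space polynomial in the dimension $d$, and remarked that their approach extends to other metrics. Guo *et al.* [15] recently obtained space $\tilde O(kd)$ in the Euclidean case, even against adaptive streams. We know of no published bound for arbitrary metrics. Lower bounds for geometric dynamic streams appear in [1, 9].

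Several of our ingredients are borrowed. Sampling at a rate proportional to the cell diameter comes from [12, 4]. The hierarchy is that of Calinescu, Karloff and Rabani [7] and Fakcharoenphol, Rao and Talwar [11]. Our Lemma 1 extends their telescoping argument from separation probabilities to description lengths. Indyk and Price [18] used tree structure to shorten sparse recovery for planar k–Median. Recovering each level with the help of the previous one is familiar from file synchronization [19].

Our lower bounds use the geometrically growing layers of Do Ba *et al.* [10], and the bound for large ratios is a direct adaptation of their argument. The new part is the additional factor $\log N$ below ratio 2. It uses distances 1 and 3 as in Guha and Khuller [13].

## 2. K–MEDIAN ON DYNAMIC STREAMS

Let $(U,d)$ be a metric space whose points are named $0,\dots,N-1$. We assume that nonzero distances are integers between 1 and $\Delta$. Any metric can be put in this form by scaling its smallest distance to $1/\epsilon$ and rounding up, which distorts costs by a factor of at most $1+\epsilon$. We write $B(x,R)$ for the closed ball of radius $R$ around $x$. Logarithms are to base 2.

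The stream is fixed in advance. It leaves a set $X\subseteq U$ of at most $n$ points, where $2\le n\le N$ is known. A *solution* is a nonempty set $S\subseteq U$ of at most $k$ points, and $\mathrm{cost}(S)=\sum_{x\in X}d(x,S)$. Let $C^*$ be an optimal solution, let $OPT$ be its cost, and put $L=\log(n\Delta)$. Our space bounds include random seeds and the working space used at the end of the stream. We may assume $L\le N$, since otherwise $X$ can be stored as a bit vector.

FACT 1 ([2, Lemma 2.3]). *Let $t\ge4$ be even. If $Z$ is a sum of $t$-wise independent variables in $[0,1]$ and has mean $\mu$, then*
$$\Pr[|Z-\mu|\ge y]\le 8\left(\frac{t\mu+t^2}{y^2}\right)^{t/2}.$$
*In particular, $\Pr[Z=0]=O(\mu^{-t/2})$ for constant $t$ and $\mu\ge1$.*

### 2.1 A hierarchy with short names

Give the points of $U$ 8-wise independent priorities, uniform in $\{1,\dots,M\}$, where $M=2^{\lceil\log N\rceil}$. Order the points by increasing priority, breaking ties by name. The following is a standard estimate for min-wise hashing (compare [16]).

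FACT 2. *Let $B\subseteq U$ be nonempty, and fix $s\in\{1,2\}$ distinct points outside $B$. The probability that they all precede every point of $B$ is $O(|B|^{-s})$.*

PROOF. The largest of their priorities equals $t$ with probability at most $st^{s-1}/M^s$. Condition on their priorities. Those in $B$ remain 6-wise independent, and the event requires that none of them be less than $t$. Put $m=M/|B|\ge1$. For $t>2m$, the expected number of priorities in $B$ that are less than $t$ is at least $t/(2m)$. By Fact 1, the total probability is at most
$$(2m/M)^s+\sum_{t>2m}\frac{st^{s-1}}{M^s}\,O\big((m/t)^3\big)=O\big((m/M)^s\big).\qquad\square$$

Let $H=\lceil\log\Delta\rceil+1$. Independently of the priorities, choose $\sigma$ uniformly from $\{0,\dots,2^{H-1}-1\}$. Define the radii
$$R_i=2^{i-1}+(\sigma\bmod 2^{i-1})\qquad(1\le i\le H),$$
and let $R_i=0$ for $i\le0$ and $R_i=\Delta$ for $i>H$.

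DEFINITION 1. *Let $\pi_i(x)$ be the first point of $B(x,R_i)$. Two points $x,y$ lie in the same cell of level $i$ if $\pi_\ell(x)=\pi_\ell(y)$ for all $\ell\ge i$. For a cell $v$ of level $i$, let $\pi(v)$ be the common value of $\pi_i$ on $v$.*

Note that $d(x,\pi_i(x))<2^i$. Each cell of level $i$ lies in one cell of level $i+1$, its *parent*. At levels $i\ge H$ there is a single cell, and at levels $i\le0$ the cells are single points.

We now name $\pi_\ell(x)$ relative to a reference point $o$. For an integer $u\ge1$, let $W_u$ consist of the $\min\{N,2^u|B(o,R_\ell)|\}$ points nearest to $o$, with ties broken by name. A point of $W_u$ is specified by $u$ and its rank in $W_u$ under the priority order. We write each of these integers $t$ in a prefix-free code of at most $2\log t+1$ bits. Let $\kappa_\ell(x,o)$ be the length of the shortest such specification of $\pi_\ell(x)$, except that $\kappa_\ell(x,o)=0$ if $\pi_\ell(x)=\pi_\ell(o)$. We always have $\kappa_\ell(x,o)=O(\log N)$.

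LEMMA 1. *For all $x,o\in U$,*
$$\mathbf E\sum_{\ell\in\mathbb Z}2^\ell\kappa_\ell(x,o)=O(d(x,o)\log N).$$

PROOF. Let $r=d(x,o)$. We may assume $r\ge1$. Fix $1\le\ell\le H$ and condition on $R_\ell=R$, where $R\ge r$. Put
$$B^-=B(o,R-r),\qquad B^+=B(o,R+r),\qquad\rho=|B^+|/|B^-|.$$
Both $B(x,R)$ and $B(o,R)$ contain $B^-$ and are contained in $B^+$. We claim that
$$\mathbf E[\kappa_\ell\mid R_\ell=R]=O(\log\rho).\tag{1}$$

Take $u=\max\{1,\lceil\log\rho\rceil\}$. Then $B^+\subseteq W_u$ and $|W_u|\le2\rho^2|B^-|$. Let $Z$ count the points of $W_u\setminus B^-$ that precede all of $B^-$. Any point preceding $\pi_\ell(x)$ precedes all of $B^-$, so the rank of $\pi_\ell(x)$ in $W_u$ is at most $1+Z$. Hence $\kappa_\ell=O(u+\log(1+Z))$.

If $\rho\ge2$, Fact 2 gives $\mathbf EZ=O(\rho^2)$, and (1) follows from Jensen's inequality.

If $\rho<2$, then $u=1$. Whenever $\pi_\ell(x)\ne\pi_\ell(o)$, the earlier of these two points lies in $B^+\setminus B^-$ and precedes all of $B^-$. Therefore
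$$\kappa_\ell\le O(1)\sum_{z\in B^+\setminus B^-}\mathbf 1[z\text{ precedes all of }B^-]\,(1+Z).$$
By the two cases of Fact 2, each term has expectation $O(1/|B^-|+|W_u|/|B^-|^2)=O(1/|B^-|)$. The total is $O(\rho-1)=O(\log\rho)$, which proves (1).

It remains to sum over levels. Levels $\ell\le0$ contribute $O(\log N)$, and levels $\ell>H$ contribute nothing. For the others, $R_\ell$ is uniform on the $2^{\ell-1}$ integers in $[2^{\ell-1},2^\ell)$. We use the bound $O(\log N)$ for $R<r$ and (1) for $R\ge r$. These levels then contribute at most
$$O(r\log N)+O(1)\sum_{R\ge r}\big(\log|B(o,R+r)|-\log|B(o,R-r)|\big).$$
The last sum telescopes to at most $2r\log N$. □

To name the whole level-$i$ cell of $x$ relative to $o$, list the levels $\ell\ge i$ at which $\pi_\ell(x)\ne\pi_\ell(o)$. For each one, write $\ell-i+1$ in unary, the specification of $\pi_\ell(x)$, and a bit saying whether the list continues. Let $\lambda_i(x,o)$ be the length of this name, or 0 if $x$ and $o$ share the cell. Then $\lambda_i\le\sum_{\ell\ge i}(\ell-i+3)\kappa_\ell$. Since $\sum_{t\ge0}(t+3)2^{-t}=8$, Lemma 1 gives the following.

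COROLLARY 1. $\mathbf E\sum_{i\in\mathbb Z}2^i\lambda_i(x,o)=O(d(x,o)\log N)$.

### 2.2 Tables and their recovery

The basic sketch has two parameters: an even integer $\tau\ge\max\{4,k\}$, and an accuracy $\eta\le1/4$ that is the reciprocal of a positive integer. Let $J=\lceil\log n\rceil$ and $A=J+H$.

Independently of the hierarchy, assign $\tau$-wise independent uniform $J$-bit strings to the points of $U$. For $1\le j\le J$, let $Y_j$ be the set of points of $X$ whose string has its first 1 in position $j$. Let $Y_0=X$. Thus a point of $X$ lies in $Y_j$ with probability $2^{-j}$, and $Y_1,\dots,Y_J$ are disjoint.

DEFINITION 2. *For $0\le a\le A$, the table $T_a$ has the entry $T_a(j,v)=|Y_j\cap v|$ for each $0\le j\le J$ and each cell $v$ of level $a-j$.*

All tables use the same samples. Consequently, for each cell $w$ of level $a+1-j$,
$$\sum_{v\text{ a child of }w}T_a(j,v)=T_{a+1}(j,w).\tag{2}$$

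DEFINITION 3. *A description for index $a<A$ consists of three parts.*

1. *Points $o_1,\dots,o_k$. A cell containing one of them is central. A central cell whose parent has another central child is a branch cell.*
2. *For each $0\le j\le J$ and $1\le t\le k$, a list of names of cells of level $a-j$, relative to $o_t$.*
3. *For each $j$ and each branch cell of level $a-j$, an integer between 0 and $n$.*

Given $T_{a+1}$, a description determines a vector indexed like $T_a$. For a noncentral cell $v$, the entry $(j,v)$ is the number of times $v$ is named in the lists for $j$. For a branch cell, it is the integer in part 3. Any other central cell has only noncentral siblings, so (2) determines its entry.

Let $b=\lceil c_0\tau\eta^{-3}\log N\rceil$ for a sufficiently large constant $c_0$. Let $P$ be the least prime exceeding $2^{b+12}A(J+1)N$. It has $O(b)$ bits. Choose $\xi$ uniformly modulo $P$, independently of all other choices. The *fingerprint* of a vector $T$ indexed like $T_a$ is
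$$\sum_{j,v}T(j,v)\,\xi^{\,jN+\min v}\bmod P.$$

**SKETCH** (dynamic stream, parameters $\tau$ and $\eta$)

1. During the stream, maintain the $J+1$ entries of $T_A$ and the fingerprints of $T_0,\dots,T_{A-1}$. An update adds or subtracts at most two terms in each fingerprint.
2. After the stream, for $a=A-1,\dots,0$:

   (a) Search the descriptions of at most $b$ bits, interpreting them with the table recovered for $a+1$. Look for a vector with entries in $\{0,\dots,n\}$ whose fingerprint is that of $T_a$.

   (b) If there is one, accept it as the table for $a$. Otherwise leave the loop.
3. Return the recovered tables and their least index $\hat a$.

The space used is
$$O(Ab)=O(\tau\eta^{-3}L\log N)\text{ bits.}\tag{3}$$
Indeed, the random choices take $O(b+\log\Delta)$ bits. Balls, ranks and cells are recomputed by scanning $U$. Recovered tables are stored as their descriptions. To read an entry, we apply (2) repeatedly, keeping a running total, until we reach an entry that is given directly.

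Let $a^*$ be the largest integer $a\ge0$ such that
$$2^a\le\frac{\eta^3\,OPT}{192\,\tau},\tag{4}$$
or 0 if there is none. Since $OPT\le n\Delta$, we have $a^*<A$. In either case,
$$OPT/2^{a^*}\le384\,\tau\eta^{-3}.\tag{5}$$
Call the sketch *good* if all recovered tables are correct and $\hat a\le a^*$.

LEMMA 2. *The sketch is good with probability at least $0.99$.*

PROOF. We first exhibit a description of the true table $T_a$. In part 1, list $C^*$, repeating points if necessary. Let $o(x)$ be a median of $C^*$ nearest to $x$. For each $x\in Y_j$ whose cell of level $a-j$ is noncentral, name that cell relative to $o(x)$. In part 3, use the true counts. By (2), this describes $T_a$.

Below level 0 no cell splits, and the central cells of levels 0 to $H$ form a tree with at most $k$ leaves. There are therefore fewer than $2k$ branch cells over all levels. Each level occurs at most once in $T_a$. Thus parts 1 and 3, together with the end markers of the $k(J+1)$ lists, take $O(k\log N)$ bits. The names, each with one flag bit, take at most
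$$D_a=2\sum_{j=0}^J\sum_{x\in Y_j}\lambda_{a-j}(x,o(x))$$
bits. By Corollary 1,
$$\mathbf ED_a=2^{1-a}\sum_{x\in X}\sum_{j=0}^J2^{a-j}\,\mathbf E\lambda_{a-j}(x,o(x))=O(2^{-a}\,OPT\log N).$$
By (5), $\mathbf E\sum_{a\ge a^*}D_a=O(\tau\eta^{-3}\log N)$. For large $c_0$, Markov's inequality shows that with probability at least $0.999$ every $T_a$ with $a^*\le a<A$ has a description of at most $b$ bits.

Next, fix the hierarchy and the samples. For each $a$, the true table $T_{a+1}$ gives fewer than $2^{b+1}$ candidate vectors, and these do not depend on $\xi$. An incorrect candidate with entries in $\{0,\dots,n\}$ differs from $T_a$ modulo $P$. Its fingerprint matches only if $\xi$ is a root of a nonzero polynomial of degree less than $(J+1)N$. The probability of any false match is at most $A2^{b+1}(J+1)N/P\le2^{-11}$.

If there is no false match, downward induction on $a$ shows that every accepted table is correct. If the short descriptions also exist, the loop reaches $a^*$. □

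### 2.3 Estimating costs

We split each distance into geometric ranges and estimate each range at its own level. Let $I_i=[2^i/\eta,\,2^{i+1}/\eta)$, and let $\phi_i(z)$ be the length of $I_i\cap[0,z)$. For $a\ge1$, define
$$E_a(S)=\sum_{j=1}^J\sum_{x\in Y_j}2^j\phi_{a-j}\big(d(\pi_{a-j}(x),S)\big)+\sum_{i=a}^A\sum_{x\in X}\phi_i\big(d(\pi_i(x),S)\big).$$
Each term depends on $x$ only through its cell, so $E_a(S)$ can be computed from $T_a,\dots,T_A$. The table $T_0$ determines $X$, and we put $E_0(S)=\mathrm{cost}(S)$. A sketch reports $E_{\hat a}(S)$, computed from its recovered tables.

LEMMA 3. *Fix a solution $S$. With probability at least $1-2^{-\tau}$, we have $|E_a(S)-\mathrm{cost}(S)|\le3\eta\,\mathrm{cost}(S)$ for all $0\le a\le a^*$.*

PROOF. Fix the hierarchy and an index $1\le a\le a^*$, and put $u=2^a/\eta$. For $x\in X$, let $z=d(x,S)$ and $z_i=d(\pi_i(x),S)$. Every $s\in I_i$ satisfies $|z_i-z|\le2^i\le\eta s$. Hence
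$$s<\frac z{1+\eta}\ \Longrightarrow\ s<z_i\ \Longrightarrow\ s<\frac z{1-\eta}.$$
The expected contribution of $x$ is $\sum_{i=a-J}^A\phi_i(z_i)$. The intervals with $i>A$ lie above $\Delta$. Those with $i<a-J$ have total length $2^{a-J}/\eta\le u/n$. It follows that
$$(1-\eta)\,\mathrm{cost}(S)-u\le\mathbf E[E_a(S)]\le(1+2\eta)\,\mathrm{cost}(S).$$

Let $w=\mathrm{cost}(S)/u$. By (4), $w\ge192\,\tau\eta^{-2}2^{a^*-a}$. In particular $w\ge\tau$ and $u\le\eta\,\mathrm{cost}(S)$, so the bias is at most $2\eta\,\mathrm{cost}(S)$.

Only the first sum in $E_a(S)$ is random. Since $Y_1,\dots,Y_J$ are disjoint, it is a sum over $x\in X$ of $\tau$-wise independent variables in $[0,u]$. Its mean is at most $2wu$. By Fact 1, it deviates from its mean by $\eta wu=\eta\,\mathrm{cost}(S)$ or more with probability at most
$$8\left(\frac{3\tau}{\eta^2w}\right)^{\tau/2}\le8\left(\frac{2^{a-a^*}}{64}\right)^{\tau/2}.$$
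Summing over $a\le a^*$ gives at most $16\cdot8^{-\tau}\le2^{-\tau}$. □

### 2.4 The final medians

Run an odd number $m$ of independent sketches, and let $\hat E(S)$ be the middle value of their reports for $S$.

LEMMA 4. *Let $\mathcal S$ be a nonempty family of solutions chosen independently of these sketches. With probability at least*
$$1-2^{-m/2}-|\mathcal S|\,2^{-(\tau/4-1)m},$$
*a member of $\mathcal S$ minimizing $\hat E$ costs at most $\frac{1+3\eta}{1-3\eta}\min_{S\in\mathcal S}\mathrm{cost}(S)$.*

PROOF. By Lemma 2, the probability that at least $m/4$ sketches are not good is at most $2^m(0.01)^{m/4}\le2^{-m/2}$. For fixed $S$, the probability that the conclusion of Lemma 3 fails in at least $m/4$ sketches is at most $2^m2^{-\tau m/4}$. Suppose none of these events occurs. Then for every $S\in\mathcal S$, more than half of the reports lie in $(1\pm3\eta)\,\mathrm{cost}(S)$, and so does $\hat E(S)$. □

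Let $\mathcal S$ be the family of all solutions, so that $|\mathcal S|\le N^k$. Take $\eta=1/\lceil9/\epsilon\rceil$ and $\tau=8k+4$. Given a constant $c>0$, let $m$ be the least odd integer above $2(c+1)\log N$. The ratio in Lemma 4 is then at most $1+\epsilon$, and the failure probability is at most $N^{-c-1}+N^k2^{-2km}\le N^{-c}$. We examine the solutions one at a time and keep the best. Multiplying (3) by $m$ gives our main result.

THEOREM 1. *Let $0<\epsilon\le1/2$. In every $N$-point metric, one pass over a stream of insertions and deletions suffices to find a $(1+\epsilon)$-approximation for k–Median with probability $1-1/poly(N)$. The space used is $O(\epsilon^{-3}k\log^2N\log(n\Delta))$ bits, which is that of $O(\epsilon^{-3}k\log N\log(n\Delta))$ points.*

## 3. SAVING A LOGARITHMIC FACTOR

We needed $\log N$ sketches because there were $N^k$ solutions to compare. For ratio $2+\epsilon$, one sketch can first narrow the choice to $O(k/\epsilon^3)$ candidate medians. The rule for selecting them resembles the greedy rule of Mettu and Plaxton [21].

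**THIN** (table $T_a$)

1. $Q_a\leftarrow\emptyset$.
2. For $j=J,\dots,0$, and for each cell $v$ with $T_a(j,v)>0$: add $\pi(v)$ to $Q_a$ unless some point of $Q_a$ is within distance $4\cdot2^{a-j}$ of it.
3. Return $Q_a$.

Let $q=10^5\tau\eta^{-3}$. The *candidate set* $Q$ of a sketch is defined as follows. If $\hat a=0$, it is an optimal solution for the recovered input. Otherwise it is $Q_a$ for the least $a\ge\hat a$ with $|Q_a|\le q$, and it is empty if there is no such $a$. We abandon any run of **THIN** that exceeds $q$ points, so (3) still bounds the space. We may assume that $X$ is nonempty.

LEMMA 5. *With probability at least $0.99$, $|Q_{a^*}|\le q$.*

PROOF. Write $a=a^*$. Call a pair $(x,j)$ *far* if $x\in Y_j$ and $d(x,C^*)>2^{a-j}$. The expected number of far pairs is at most
$$\sum_{x\in X}\ \sum_{i:\,2^i<d(x,C^*)}2^{i-a}\le2\,OPT/2^a.$$

Suppose $\pi(v)$ is added for the entry $(j,v)$. Choose $x\in Y_j\cap v$. If $(x,j)$ is far, charge the addition to that pair. Otherwise $\pi(v)$ is within $2\cdot2^{a-j}$ of a median of $C^*$, and we charge that median. No pair is charged twice. Nor is any median, because levels are processed in increasing order, so the first point charged to it would exclude the second.

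By (5), $\mathbf E|Q_a|\le k+768\,\tau\eta^{-3}\le q/100$. Now apply Markov's inequality. □

LEMMA 6. *With probability at least $0.99$, every $Q_a$ with $1\le a\le a^*$ contains a solution of cost at most $(2+O(\eta))OPT$.*

PROOF. Consider a nonempty optimal cluster $C$ with median $o$, and let $r_C$ be the average distance from its points to $o$. Let $G$ consist of the points of $C$ within $(1+\eta)r_C$ of $o$. Markov's inequality gives $|G|\ge\eta|C|/2$.

Let $j_C$ be the largest $j$ for which $Y_j$ meets $G$. It exists because $Y_0=X$, and
$$2^{-j_C}\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbf 1[Y_j\cap G=\emptyset].$$
Put $\mu_j=2^{-j}|G|$. By Fact 1 with $t=4$,
$$|G|\cdot\mathbf E\,2^{-j_C}\le1+\sum_j\mu_j\min\{1,O(\mu_j^{-2})\}=O(1).$$
Hence $V=\sum_C|C|2^{-j_C}$ has expectation $O(k/\eta)$, and $V=O(k/\eta)$ with probability at least $0.99$. Note that $V$ does not depend on $a$.

Every point of $Y_j$ is within $5\cdot2^{a-j}$ of $Q_a$. Thus $Q_a$ has a point within $(1+\eta)r_C+5\cdot2^{a-j_C}$ of $o$. Choosing one such point for each cluster gives a solution of cost at most
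$$(2+\eta)OPT+5\cdot2^aV.$$
By (4) and $\tau\ge k$, the last term is $O(\eta^2OPT)$. □

With probability at least $0.97$, the conclusions of Lemmas 2, 5 and 6 all hold. Then either $Q$ is an optimal solution, or $Q=Q_a$ for some $1\le a\le a^*$. In both cases $Q$ contains a $(2+O(\eta))$-approximate solution.

The algorithm runs two independent groups of $m$ sketches in the same pass. The first group uses $\tau=4k$, so that $q=O(k\eta^{-3})$. Let $\mathcal S$ consist of the solutions contained in one of its $m$ candidate sets. Then $|\mathcal S|\le m(eq/k)^k$. The second group uses
$$\tau=4\lceil k\log(eq/k)\rceil+12=O(k\log(1/\eta))$$
and selects a member of $\mathcal S$ by Lemma 4. If $\mathcal S$ is empty, we return any solution.

The failure probability is at most $0.03^m+2^{-m/2}+m4^{-m}$. We take $\eta$ to be a sufficiently small multiple of $\epsilon$, and $m=O(\log(1/\delta))$.

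THEOREM 2. *Let $0<\epsilon,\delta\le1/2$. In every $N$-point metric, one pass over a stream of insertions and deletions suffices to find a $(2+\epsilon)$-approximation for k–Median with probability $1-\delta$. The space used is that of $O(\epsilon^{-3}\log(1/\epsilon)\,k\log(n\Delta)\log(1/\delta))$ points of $\log N$ bits each.*

## 4. LOWER BOUNDS

Fix a ratio $\alpha\ge1$. Constants in this section may depend on $\alpha$. Assume that $N$ is large and that $(k\log N)^2\le n\le\sqrt N$. Consider a one-pass algorithm with $s$ bits of memory that returns an $\alpha$-approximation with probability at least $2/3$. It may depend arbitrarily on the metric, and its random bits are free.

We insert $K$ layers of points. Layer $\ell$ is determined by symbols $z_{\ell,1},\dots,z_{\ell,m}$ from an alphabet $\Gamma$, and all symbols are independent and uniform. The *view at layer $\ell$* consists of the memory state after all $K$ layers are inserted, the algorithm's random bits, and the symbols of the layers above $\ell$. From this view one can continue the stream by deleting those higher layers.

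LEMMA 7. *Let $0<\rho\le1$. Suppose that for every $\ell$, the view at layer $\ell$ determines sets $D_{\ell,1},\dots,D_{\ell,m}\subseteq\Gamma$, each of size at most $\rho|\Gamma|$, such that $\frac1m\sum_t\Pr[z_{\ell,t}\in D_{\ell,t}]\ge\gamma$. Then*
$$s\ge Km\big(\gamma\log(1/\rho)-1\big).$$

PROOF. One bit tells whether $z_{\ell,t}\in D_{\ell,t}$. So the entropy of $z_{\ell,t}$, given the view at layer $\ell$, is at most
$$1+\log|\Gamma|-\Pr[z_{\ell,t}\in D_{\ell,t}]\log(1/\rho).$$
Apply the chain rule from layer $K$ downward. The entropy of all the symbols, given the state and the random bits, is at most $Km(1+\log|\Gamma|-\gamma\log(1/\rho))$. It is also at least $Km\log|\Gamma|-s$. □

In both constructions below, a symbol is represented by many copies of a point. We reserve separate copy numbers for each symbol position. No point is then inserted twice, and a layer can be deleted knowing only its own symbols.

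### 4.1 Any constant ratio

LEMMA 8. *There is a metric with at most $N$ points and $\Delta=O(1)$ on which $s=\Omega(k\log N\log n)$.*

PROOF. Let $\Lambda=\lceil12\alpha\rceil$ and $|\Gamma|=\lfloor N/(kn)\rfloor\ge N^{1/4}$. For each $1\le t\le k$ and $z\in\Gamma$, there is a *site* $(t,z)$ containing $n$ points. Distinct points are at distance 1 if they share a site, and at distance $\Lambda$ otherwise.

Layer $\ell$ places $\Lambda^\ell$ points at each of the $k$ sites $(t,z_{\ell,t})$. Let $K$ be the largest integer with $k\Lambda^{K+1}\le n$. Then $K=\Omega(\log n)$, and at most $n$ points are inserted.

Delete the layers above $\ell$. Medians at the sites of layer $\ell$ cost at most $k\Lambda^\ell+\Lambda\cdot2k\Lambda^{\ell-1}=3k\Lambda^\ell$. Each such site left without a median costs at least $\Lambda^{\ell+1}$. An $\alpha$-approximation therefore misses at most $k/4$ of them.

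Let $D_{\ell,t}$ be the set of $z$ for which site $(t,z)$ holds a returned median. Replace it by the empty set if it has more than four elements, which happens for at most $k/5$ values of $t$. When the algorithm succeeds, at least half of these sets contain their symbols. Lemma 7 applies with $m=k$, $\gamma=1/3$ and $\rho=4/|\Gamma|$. □

### 4.2 Ratios below two

A single answer has only $O(k\log N)$ bits, so it cannot reveal $k\log^2N$ bits about a layer. We instead examine the distribution of the answers over random continuations of the stream.

LEMMA 9. *If $\alpha<2$, there is a metric with at most $N$ points and $\Delta\le8k$ on which $s=\Omega(k\log^2N\log n)$.*

PROOF. Write $\alpha=2-4\theta$ and $\Lambda=\lceil3/\theta\rceil$. Fix a prime $p$ with $p\ge6/\theta^2$ and $p^\theta\ge4$. Let
$$r=\left\lfloor\frac{\log N}{16\log p}\right\rfloor,\qquad\Gamma=\mathbb F_p^{2r+1}.$$

The metric has $k$ blocks, and points in different blocks are at distance $8k$. A block contains $n$ *clients* for each vector $z\in\Gamma$, and one *facility* for each hyperplane $F$ through the origin. Within a block, two clients are at distance 2, as are two facilities. A client for $z$ is at distance 1 from $F$ if $z\in F$, and at distance 3 otherwise. This is a metric, and it has at most $k(n+1)pN^{1/8}\le N$ points.

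Layer $\ell$ has $r$ symbols in each block, so $m=kr$. It inserts $\Lambda^\ell$ clients for each symbol. Let $K$ be the largest integer with $kr\Lambda^{K+1}\le n$. Then $K=\Omega(\log n)$.

Fix $\ell$ and delete the higher layers. In each block, choose $r$ further independent uniform vectors, called *probes*, and insert $\Lambda^\ell$ new clients for each. At most $n$ points are ever present. We measure cost in units of $2r\Lambda^\ell$.

In each block, the symbols of layer $\ell$ and the probes are $2r$ vectors in dimension $2r+1$, so they lie in a common hyperplane. Choosing these facilities, and allowing distance 3 for the clients of lower layers, gives
$$OPT\le k(1+3/\Lambda)\le k(1+\theta).$$
A successful answer thus costs at most $(2-2\theta)k$. A block without a median would cost at least $8k$, so the answer has exactly one median in each block.

Count only the cost of layer $\ell$ and the probes. A block whose median is a client costs at least $2-1/\Lambda\ge2-\theta$. Suppose instead that the median is a facility containing a fraction $\beta$ of the block's layer-$\ell$ symbols and a fraction $\beta'$ of its probes. Then the block costs $3-\beta-\beta'$. Every block costs at least 1, and the average is at most $2-2\theta$. Hence at least $\theta k$ blocks cost less than $2-\theta$. In each of them the median is a facility with $\beta>\theta$ and $\beta'>\theta$.

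Now fix the view at layer $\ell$, so that the answer depends only on the probes. Let $\mu_i(F)$ be the probability that $F$ is the only median of block $i$ and contains at least $\theta r$ of that block's probes. Then $\sum_F\mu_i(F)\le1$. A fixed hyperplane contains each probe independently with probability $1/p$, so
$$\mu_i(F)\le2^rp^{-\theta r}\le2^{-r}.$$
Define
$$\psi_i(z)=\sum_F\mu_i(F)\,\mathbf 1[z\in F],\qquad D_i=\{z\in\Gamma:\psi_i(z)\ge\theta^2/3\}.$$

We first bound the size of $D_i$. For a uniform $z$, the events $z\in F$ are pairwise independent, each with probability $1/p$. So $\psi_i(z)$ has mean at most $1/p\le\theta^2/6$ and variance at most $\sum_F\mu_i(F)^2\le2^{-r}$. Chebyshev's inequality gives
$$|D_i|\le36\,\theta^{-4}2^{-r}|\Gamma|.$$

Next, let the view be random again, and let $z$ be a layer-$\ell$ symbol of block $i$. The probes are independent of the symbols and the view. Therefore $\mathbf E\psi_i(z)$ is the probability that block $i$ has a single median, which is a facility containing $z$ and at least $\theta r$ probes. On every successful run, this event holds for at least a $\theta^2$ fraction of the $kr$ symbols. The average of $\mathbf E\psi_i(z)$ over these symbols is thus at least $2\theta^2/3$. Since $\psi_i\le1$, the average of $\Pr[z\in D_i]$ is at least $\theta^2/3$.

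Use $D_i$ as the set for every symbol of block $i$. Lemma 7 gives
$$s\ge Kkr\left(\frac{\theta^2}3\big(r-O(1)\big)-1\right)=\Omega(k\log^2N\log n).\qquad\square$$

THEOREM 3. *Fix $\alpha\ge1$, let $N$ be sufficiently large, and let $(k\log N)^2\le n\le\sqrt N$. There is a metric with at most $N$ points and $\Delta=O(k)$ on which every one-pass dynamic streaming algorithm that finds an $\alpha$-approximation for k–Median with probability $2/3$ uses $\Omega(k\log N\log n)$ bits. If $\alpha<2$, the bound is $\Omega(k\log^2N\log n)$ bits.*

On these metrics $\log(n\Delta)=O(\log n)$, so the two bounds match Theorems 2 and 1 respectively.

Finally, some dependence on $\Delta$ is unavoidable with deletions, even for $k=2$. Take an integer $\Lambda>2\alpha$ and a star with 64 leaves at distance $\Lambda^\ell$ from its center, for each $1\le\ell\le K$. Insert one random leaf of each length. After the layers above $\ell$ are deleted, $OPT\le2\Lambda^{\ell-1}$, so an $\alpha$-approximation must contain the leaf of layer $\ell$. Lemma 7, with $m=1$, $\gamma=2/3$ and $\rho=1/32$, gives $s=\Omega(K)$. This is $\Omega(\log\Delta)$, and it is linear in the size of the metric.
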